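# Minimax-Optimal Collaborative Learning of Personalized Models over Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that learn personalized models in a peer-to-peer network whose edges reflect the similarity of their objectives. The graph is arbitrary, and so are the local sample sizes, some of which may be zero. Can agents that only talk to their neighbors learn as accurately as a server that holds all the data and knows the whole graph? We show that they can.

Our first algorithm is an asynchronous gossip protocol in which neighbors average their models while each agent's confidence in its own data decays exponentially. For mean estimation, it attains the centralized minimax risk up to one logarithmic factor, on every graph and for every allocation of the data. In general, no averaging method can avoid this factor. Our second algorithm, which is synchronous and uses signed weights, attains the minimax risk up to a universal constant. Finally, we extend the gossip guarantee to smooth and strongly convex risks, with no lower bound on the local sample sizes.

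## 1 Introduction

Personal devices often hold too little data to train a good model alone, and their owners differ too much to share a single model. Vanhaesebrouck, Bellet and Tommasi (2017) proposed that such agents collaborate over a similarity graph, without a server. Their methods smooth the models over the graph, and give each agent a confidence value that accounts for the size of its dataset. They established that their algorithms converge to the minimizer of a regularized objective. They left open how the graph governs the generalization error of the resulting models.

Unbalanced datasets make this question difficult. With equal sample sizes, mean estimation decouples in the eigenbasis of the graph Laplacian. With unequal sizes it does not, and the right amount of regularization varies across the network. Confidence values proportional to the sample sizes do not capture this variation: we show that they can lose a polynomial factor even on a cycle. A server can find a near-optimal estimator by solving a convex program that involves the whole network. It is not clear that agents with a local view can compete with it.

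We make three contributions, all valid for every weighted graph and every vector of sample sizes.

1. We introduce *annealed model propagation*, an asynchronous gossip algorithm whose risk is within one logarithmic factor of the centralized minimax risk (Theorem 1). An agent stores two vectors and needs no spectral information about the graph. The logarithm is necessary for any method that outputs convex combinations of the local models.
2. We remove the logarithm with a synchronous decentralized algorithm (Theorem 2). Its number of rounds is optimal in the worst case, up to logarithmic factors.
3. We extend the guarantee of the gossip algorithm to smooth and strongly convex risks (Theorem 3). This covers agents with far fewer samples than parameters, whose locally trained models may be useless.

Section 2 describes the setting and earlier work. Section 3 treats model propagation and Section 4 treats general losses. Section 5 gives examples showing what cannot be improved, and Section 6 concludes. Complete proofs are in the appendices.

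## 2 Preliminaries

### 2.1 Notations and Problem Setting

There are $n$ agents, connected by a graph with symmetric nonnegative weights $W_{ij}$ and $W_{ii}=0$. Let $D$ be the diagonal degree matrix and $L=D-W$ the Laplacian. We rescale $W$ so that $D_{ii}\le 1$ for all $i$.

Agent $i$ holds $m_i\ge0$ independent samples from its own distribution and seeks a target model $\theta_i^\star\in\mathbb R^p$. We write $M=\operatorname{diag}(m_1,\dots,m_n)$ and assume that each connected component holds at least one sample. The agents know some bound $N\ge\max(3,\sum_i m_i)$.

Models are stacked as the rows of $\Theta\in\mathbb R^{n\times p}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes universal constants. The agreement between the graph and the models is measured by

$$\mathcal E(\Theta)=\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2=\operatorname{tr}(\Theta^\top L\Theta).$$

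The *risk* of an estimator $\widehat\Theta$ is $\mathbb E\|\widehat\Theta-\Theta^\star\|^2$. We want it to be small whenever $\mathcal E(\Theta^\star)\le S^2$, for a given $S>0$.

### 2.2 Related Work

Much of the work following Vanhaesebrouck et al. (2017) concerns the optimization of their objective (Bellet et al., 2018; Sadiev et al., 2022). On the statistical side, Wang et al. (2018) bound the excess risk of graph-regularized learning for Lipschitz losses and equal sample sizes. Tyagi (2025) allows unequal and missing data, with upper bounds that are informative in the latter case when the spectral gap is large. Schnoor et al. (2026) study high-dimensional asymptotics for a fixed number of agents. Even et al. (2022) obtain optimal sample complexities in a different model, where pairwise discrepancies are known, agents sample at equal rates, and all similar agents communicate directly.

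Minimax rates for Laplacian-smooth signals with equal noise levels are known for grids, graphs with polynomial eigenvalue growth, and neighborhood graphs (Sadhanala et al., 2016; Kirichenko and van Zanten, 2018; Green et al., 2021). For general ellipsoids, Juditsky and Nemirovski (2018) and Pathak et al. (2024) characterize the centralized risk through optimization problems. Our Proposition 1 is an explicit form of such a characterization and serves as our benchmark. To our knowledge, no decentralized method was known to approach it on every graph and for every allocation of the data.

We borrow several ideas. Pairwise averaging and its energy identity are classical (Boyd et al., 2006; Aldous and Lanoue, 2012). Its combination with local steps follows Nedić and Ozdaglar (2009), and continuous updates between exchanges appear in Even et al. (2021). Geometric step size decay is analyzed by Ge et al. (2019). Berthier et al. (2020) and Vogels et al. (2022) show that gossip reduces variance well before consensus. Section 3.3 uses spectral averaging (see Simon, 1998), and approximates projectors by polynomials of resolvents as in Frostig et al. (2016).

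## 3 Model Propagation

### 3.1 Problem Formulation

In this section, each agent with $m_i>0$ has a solitary model $y_i=\theta_i^\star+\xi_i$, where

$$\mathbb E\xi_i=0,\qquad \mathbb E\langle\xi_i,\xi_j\rangle=0\ \ (i\ne j),\qquad \mathbb E\|\xi_i\|^2\le\sigma^2/m_i. \tag{1}$$

We stack these models in $Y$. The rows of agents without data are never used.

The main example is mean estimation, where $y_i$ is the local average. Let $\mathcal R_{\rm mm}$ be the minimax risk over $\{\mathcal E(\Theta^\star)\le S^2\}$ when the samples of agent $i$ have law $\mathcal N(\theta_i^\star,\frac{\sigma^2}{p}I)$. The infimum is over all estimators, including centralized and nonlinear ones.

Fix a scale $\tau>0$. For a confidence level $\eta\ge0$, let

$$H_\eta=\tau L+\eta M,$$

and let $\nu(\eta)$ be the number of eigenvalues of $H_\eta$ strictly below $1$. Define

$$\mathcal V(\tau)=\int_0^\infty\nu(\eta)\,d\eta,\qquad \mathcal R^\star=\inf_{\tau>0}\big\{\tau S^2+\sigma^2\mathcal V(\tau)\big\}. \tag{2}$$

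The function $\mathcal V$ is nonincreasing, and it is finite for large $\tau$ because $L+M\succ0$. Testing $H_\eta$ on the constant vector gives

$$\mathcal V(\tau)\ge n/N. \tag{3}$$

**Proposition 1 (Minimax risk).** *We have $\mathcal R^\star/22<\mathcal R_{\rm mm}\le\mathcal R^\star$. If all $m_i>0$, then*

$$\mathcal V(\tau)=\operatorname{tr}\big[M^{-1/2}(I-\tau L)M^{-1/2}\big]_+, \tag{4}$$

*where $[\cdot]_+$ is the positive part of a symmetric matrix.*

The proof is in Appendix A. As $\tau\to0$, (4) tends to $\sum_i1/m_i$, the cost of learning in isolation. With equal sample sizes $m$, it equals $\frac1m\sum_k(1-\tau\lambda_k(L))_+$, a formula of the type found by Pinsker (1980).

Our algorithms start from a guess $\Theta(0)$, which may depend on the data, and use a number $\Delta\ge1$ such that

$$\mathbb E\|\Theta(0)-\Theta^\star\|^2\le\Delta\sigma^2. \tag{5}$$

If every agent has data, one can take $\Theta(0)=Y$ and $\Delta=n$. Otherwise one can start from zero and use a crude bound on $\|\Theta^\star\|$. Such a bound does not change the benchmark: the lower bound of Proposition 1 still holds under the additional constraint $\|\Theta^\star\|^2\le n\mathcal R^\star$.

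### 3.2 Asynchronous Gossip Algorithm

Each agent has an independent Poisson clock of rate 1. Agents also measure the time $t$ elapsed since a common start, but they never wait for one another. Set

$$\Lambda=\log(N\Delta),\qquad T=2\tau\Lambda,\qquad \eta(t)=\Delta e^{-t/(2\tau)}.$$

The confidence level $\eta(t)$ thus decays from $\Delta$ to $1/N$ on $[0,T]$. *Annealed model propagation* consists of two actions.

- *Communication step.* When its clock ticks, agent $i$ contacts $j$ with probability $W_{ij}$, and stays idle with probability $1-D_{ii}$. The two agents replace their models by $(\theta_i+\theta_j)/2$.
- *Update step.* Between exchanges, agent $i$ drifts toward its solitary model:
$$\dot\theta_i=-\frac{\eta(t)\,m_i}{2\tau}\,(\theta_i-y_i).$$

The output is $\Theta(T)$. Between times $s$ and $t$, the drift multiplies $\theta_i-y_i$ by $e^{-m_i(\eta(s)-\eta(t))}$. It therefore only needs to be computed at exchanges and at the end.

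**Theorem 1 (Risk of annealed propagation).** *Assume (1) and (5), with $(Y,\Theta(0))$ independent of the clocks and contacts. For every graph, all sample sizes and every $\tau>0$,*

$$\mathbb E\|\Theta(T)-\Theta^\star\|^2\le 8\Lambda\,\big(\tau\,\mathcal E(\Theta^\star)+\sigma^2\mathcal V(\tau)\big).$$

*Each agent takes part in at most $4\tau\Lambda$ exchanges in expectation.*

*Sketch of proof.* The squared bias grows at rate at most $\mathcal E(\Theta^\star)$. For the variance, let $z(t)$ be the expected squared Frobenius norm of the linear map that carries a perturbation at time $t$ to the output. This map is a contraction, and only $\nu(\eta(t))$ directions can be forgotten slowly at time $t$. This yields $\tau z'\ge z-\nu(\eta(t))$. Integrating along the schedule produces the integral in (2). See Appendix B. ∎

Informally, each pattern of variation across the network stops following the data when its eigenvalue in $H_\eta$ falls below $1$. Different patterns do so at different confidence levels, and the schedule visits all of these levels.

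The scale $\tau$ can be set from a target accuracy, without computing $\mathcal V$.

**Corollary 1.** *Suppose that $\mathcal R_{\rm mm}\le\varepsilon$. With $\tau=22\varepsilon/S^2$, annealed model propagation has risk at most $352\Lambda\varepsilon$ whenever $\mathcal E(\Theta^\star)\le S^2$.*

*Proof.* By Proposition 1, some $\tau_0$ satisfies $\tau_0S^2+\sigma^2\mathcal V(\tau_0)<22\varepsilon$. Then $\tau_0<\tau$, so $\sigma^2\mathcal V(\tau)<22\varepsilon$. Apply Theorem 1. ∎

### 3.3 Synchronous Algorithm

Signed combinations of models remove the factor $\Lambda$. In one *round*, each agent sends one vector of $\mathbb R^p$ to its neighbors.

**Theorem 2 (Optimality up to a constant).** *Assume (1) and (5), and let $\Gamma\ge\max\{N,\Delta,\tau,\mathcal V(\tau)\}$. There is a deterministic algorithm that runs for $O(\sqrt{1+\tau}\,\log^8\Gamma)$ rounds and has risk at most*

$$C\big(\tau\,\mathcal E(\Theta^\star)+\sigma^2\mathcal V(\tau)\big).$$

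*Agent $i$ only needs $\tau$, $\Gamma$, its own data and initial guess, and the weights of its own edges.*

With $\tau$ as in Corollary 1, we know that $\mathcal V(\tau)\le22\varepsilon/\sigma^2$, and the risk is at most $C\varepsilon$. Decentralization therefore costs only a universal constant in accuracy.

*Sketch of proof.* Model propagation computes $(\tau L+B)^{-1}BY$ for a diagonal confidence matrix $B$. The proof of Proposition 1 shows that a suitable non-diagonal $B$ is optimal, but obtains it by diagonalizing a global matrix. We show that

$$\int_0^\infty\eta\,M\,\mathbf 1\{H_\eta\le\tfrac12\}\,M\,d\eta$$

works equally well up to a constant. We then approximate this matrix using resolvents $(I+H_\eta)^{-1}$. Each of them can be applied locally, at a cost that does not depend on $\eta M$. See Appendix C. ∎

## 4 Collaborative Learning

For general losses, solitary models are biased, and averaging does not remove a bias that they share. We therefore propagate gradient steps instead.

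### 4.1 Problem Formulation

Let $z_i^1,\dots,z_i^{m_i}$ be the samples of agent $i$, independent across agents, and let $F_i(\theta)=\mathbb E\,\ell(\theta;z_i)$ be its expected loss. The targets lie in a known closed convex set $\mathcal C$ and satisfy $\nabla F_i(\theta_i^\star)=0$. We assume that $\mathbb E\nabla\ell(\theta;z_i)=\nabla F_i(\theta)$ and that one of the following holds, with $0<\mu\le\beta$.

- **(A)** $\mathcal C=\mathbb R^p$, every loss satisfies $\mu I\preceq\nabla^2\ell(\cdot\,;z)\preceq\beta I$, and $\mathbb E\|\nabla\ell(\theta_i^\star;z_i)\|^2\le v^2$.
- **(B)** For all $\theta\in\mathcal C$, we have $\mu I\preceq\nabla^2F_i(\theta)\preceq\beta I$ and $\mathbb E\|\nabla\ell(\theta;z_i)\|^2\le v^2$.

In case (B), curvature and smoothness are required only of the expected losses. Local empirical losses may be degenerate, and $\nabla\ell$ may be a subgradient.

Set $\kappa=\beta/\mu$ and $\sigma=v/\beta$, and let $\Theta^0$ be a deterministic guess satisfying (5). Under (B), every $\theta\in\mathcal C$ is within $v/\mu$ of $\theta_i^\star$, so any $\Theta^0$ with rows in $\mathcal C$ allows $\Delta=n\kappa^2$.

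### 4.2 Asynchronous Gossip Algorithm

The algorithm has $K=\lceil2\kappa\Lambda\rceil$ stages. The agents share a timetable $T_1,\dots,T_K$, drawn in advance from the exponential distribution with mean $\bar T=9\kappa T$. Let

$$\omega=1-\frac1{4\kappa},\qquad w_k=\frac{\omega^{K-k}}{8\kappa},$$

so that $\sum_kw_k\le\frac12$. In case (B), each sample is independently assigned to stage $k$ with probability $w_k$, and is left unused with the remaining probability. Stage $k$ has three steps.

1. *Averaging.* Starting from $\Theta^{k-1}$, the agents perform communication steps only, for a time $T_k$. Agent $i$ projects its model on $\mathcal C$ and obtains $\bar\theta_i$.
2. *Local step.* Each agent with data sets $y_i=\bar\theta_i-g_i/(2\beta)$, where
$$g_i=\frac1{m_i}\sum_{j}\nabla\ell(\bar\theta_i;z_i^j)\ \text{ in case (A)},\qquad g_i=\frac1{w_km_i}\sum_{j\text{ in stage }k}\nabla\ell(\bar\theta_i;z_i^j)\ \text{ in case (B)}.$$
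3. *Propagation.* The agents run annealed model propagation on $Y$, starting from $\Theta^0$. The result is $\Theta^k$.

In case (B), each sample is used at most once.

**Theorem 3 (General losses).** *Under (A) or (B), for every graph, all sample sizes and every $\tau>0$,*

$$\mathbb E\|\Theta^K-\Theta^\star\|^2\le C\kappa^3\Lambda\,\big(\tau\,\mathcal E(\Theta^\star)+\sigma^2\mathcal V(\tau)\big).$$

*After projection on $\mathcal C$, the expected excess loss $\sum_i\mathbb E[F_i(\theta_i^K)-F_i(\theta_i^\star)]$ is at most $\beta/2$ times this bound. Each agent takes part in $O(\kappa^2\tau\Lambda^2)$ exchanges in expectation.*

*Sketch of proof.* The local step contracts each agent's error on average. Propagation can however amplify the total error, since one agent with much data may influence many others. We show that it barely amplifies errors whose magnitudes vary slowly over the graph, and that the averaging step produces such a majorant. See Appendix D. ∎

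Case (A) contains Gaussian mean estimation, with loss $\frac\beta2\|\theta-z\|^2$. The algorithm is thus minimax optimal over this class up to a factor $O(\kappa^3\Lambda)$. For case (B), a bounded version of the Gaussian problem has minimax risk of order $\mathcal R^\star$ whenever all $m_i\ge1$ (Appendix A).

## 5 Examples

We return to Gaussian mean estimation, with $p=\sigma=1$. Proofs are in Appendix E.

### 5.1 Fixed Confidence Values

On a graph with unit degrees and with confidences proportional to $m_i$, both objectives of Vanhaesebrouck et al. (2017) are minimized by $(L+cM)^{-1}cMY$ for some $c>0$. No tuning of $c$ can replace annealing.

**Proposition 2.** *For infinitely many $n$, there are sample sizes on the $n$-cycle and a radius $S$ such that, for every $c>0$, the estimator $(L+cM)^{-1}cMY$ has worst-case risk $\Omega(n^{1/5})\,\mathcal R_{\rm mm}$.*

On these instances, Theorem 1 loses only $O(\log n)$.

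### 5.2 Limits of Averaging and Locality

An *averaging estimator* has the form $AY$, where $A$ is a row-stochastic matrix, possibly random, that is independent of the data. It may be designed with full knowledge of the network. Annealed propagation started from $Y$ is an example.

**Proposition 3.** *On the hypercube with $n=2^d$ agents and $m_i=1$, there is a radius $S$ for which every averaging estimator has worst-case risk $\Omega(\log n)\,\mathcal R_{\rm mm}$.*

Here $\Lambda=2\log n$, so Theorem 1 has the best possible worst-case order among averaging methods. The dependence on $\tau$ in Theorem 2 is also necessary.

**Proposition 4.** *On the $n$-cycle with weights $\frac12$ and $m_i=1$, let $1\le\tau\le n^2$ and $S^2=n\tau^{-3/2}$. Then $\tau S^2+\mathcal V(\tau)\le3n/\sqrt\tau$, while every $r$-round algorithm has worst-case risk at least $n/(2r+1)$.*

## 6 Conclusion

We showed that local communication suffices to learn personalized models at nearly the centralized minimax risk, whatever the graph and the allocation of the data. The quantity $\tau\mathcal E(\Theta^\star)+\sigma^2\mathcal V(\tau)$ links the graph to the generalization error. It is convex in $W$, which may help in designing the weights.

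Several questions remain open. Our guarantees concern the total error and require a choice of $\tau$. We have not optimized the dependence on $\kappa$, and we do not know whether the logarithm can be removed for general losses. Expected losses without curvature are not covered.

## Appendix A: Proof of Proposition 1

For $M\succ0$ and $x\in\mathbb R$, let $\mathcal K_x=M^{-1/2}(xI-\tau L)M^{-1/2}$. We have $I-H_\eta=M^{1/2}(\mathcal K_1-\eta I)M^{1/2}$. By Sylvester's law of inertia, $\nu(\eta)$ is the number of eigenvalues of $\mathcal K_1$ above $\eta$; this is the Birman–Schwinger principle. Integrating over $\eta$ gives (4).

For general $M$, let $\mathcal V_\epsilon$ and $\mathcal K^\epsilon$ denote $\mathcal V$ and $\mathcal K_1$ computed with $M_\epsilon=M+\epsilon I$. Since $\nu$ is defined by a strict inequality, monotone convergence gives $\mathcal V_\epsilon(\tau)\uparrow\mathcal V(\tau)$ as $\epsilon\downarrow0$.

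Call $B\succeq0$ a *confidence matrix* if its rows and columns vanish at agents without data. Its *cost* is $\sum_{i:m_i>0}B_{ii}/m_i$.

**Lemma 1.** *Let $B$ be a confidence matrix with $G=\tau L+B\succeq cI$, where $c>0$. Under (1), the risk of $G^{-1}BY$ is at most $c^{-1}\big(\tau\mathcal E(\Theta^\star)+\sigma^2\operatorname{cost}(B)\big)$.*

*Proof.* The error is $-G^{-1}\tau L\Theta^\star+G^{-1}B\xi$. If $0\preceq X\preceq G$, then $XG^{-2}X\preceq c^{-1}XG^{-1}X\preceq c^{-1}X$. Use this with $X=\tau L$ for the bias and with $X=B$ for the variance. ∎

**Upper bound.** Let $\mathcal V(\tau)<\infty$ and $B_\epsilon=M_\epsilon^{1/2}[\mathcal K^\epsilon]_+M_\epsilon^{1/2}$. Then

$$B_\epsilon\succeq0,\qquad B_\epsilon\succeq I-\tau L,\qquad \sum_i\frac{(B_\epsilon)_{ii}}{m_i+\epsilon}=\mathcal V_\epsilon(\tau)\le\mathcal V(\tau).$$

These matrices are bounded as $\epsilon\to0$. Any limit point is a confidence matrix $B$ of cost at most $\mathcal V(\tau)$ with $\tau L+B\succeq I$. Lemma 1 gives $\mathcal R_{\rm mm}\le\mathcal R^\star$.

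**Lower bound.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $x$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Suppose the observations are Gaussian with fixed covariance, with a mean that is Lipschitz in $x$, and with Fisher information matrix at most $I$. Then every estimator of a real Lipschitz function $\psi(x)$ has mean squared error at least $\|\mathbb E\nabla\psi(x)\|^2/(1+\pi^2)$.

Fix $0<r<\mathcal R^\star/2$ and $\tau=r/S^2$. Then $\sigma^2\mathcal V(\tau)\ge\mathcal R^\star-r>r$, so $\sigma^2\mathcal V_\epsilon(\tau)>r$ for some $\epsilon>0$. Let $\Pi$ project on the positive eigenspace of $\mathcal K^\epsilon$, and set $\Omega_0=\sigma^2M_\epsilon^{-1/2}\Pi M_\epsilon^{-1/2}$. We have

$$\operatorname{tr}\Omega_0-\tau\operatorname{tr}(L\Omega_0)=\sigma^2\mathcal V_\epsilon(\tau)>r.$$

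Hence $\Omega=r\,\Omega_0/\operatorname{tr}\Omega_0$ satisfies

$$\operatorname{tr}\Omega=r,\qquad\operatorname{tr}(L\Omega)\le S^2,\qquad\Omega\preceq\sigma^2M_\epsilon^{-1}.$$

Write $\Omega=UU^\top$ with $U$ square, and multiply $U$ on the right by an orthogonal matrix so that $U^\top LU$ is diagonal. Draw $X\in[-1,1]^{n\times p}$ with the density above and set $\Theta^\star=UX/\sqrt p$. Every realization satisfies $\mathcal E(\Theta^\star)\le\operatorname{tr}(U^\top LU)\le S^2$ and $\|\Theta^\star\|^2\le nr$.

The Fisher information about $X$ is block diagonal, with one block $U^\top MU/\sigma^2\preceq I$ per column. Summing the van Trees inequality over the entries of $\Theta^\star$ gives

$$\mathcal R_{\rm mm}\ge\frac{\|U\|^2}{1+\pi^2}=\frac r{1+\pi^2}.$$

Let $r\uparrow\mathcal R^\star/2$ and note that $2(1+\pi^2)<22$. ∎

**Bounded version.** If all $m_i\ge1$, then $\Omega\preceq\sigma^2I$, so each entry of $UX$ has variance at most $\sigma^2/3$. Clip these entries to $[-\sigma,\sigma]$. This increases neither $\mathcal E$ nor the Fisher information. Each entry is unclipped with probability at least $2/3$, so the lower bound is multiplied by at least $4/9$. The targets now lie in the ball $\mathcal C$ of radius $\sigma$, where the loss $\frac12\|\theta-z\|^2$ satisfies (B) with $\mu=\beta=1$ and $v^2=5\sigma^2$.

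## Appendix B: Proof of Theorem 1

The edge $\{i,j\}$ is activated at rate $2W_{ij}$, which gives the bound on the number of exchanges. An activation applies an orthogonal projector $Q_{ij}$, and

$$\sum_{i<j}2W_{ij}(I-Q_{ij})=L.$$

Let $\Phi(t)$ be the random matrix that maps the state at time $t$ to the state at time $T$ when $Y=0$. It is a product of contractions with nonnegative entries. By variation of constants,

$$\Theta(T)=\Phi(0)\Theta(0)+AY,\qquad A=\int_0^T\frac{\eta(t)}{2\tau}\,\Phi(t)M\,dt. \tag{6}$$

The matrix $P=\Phi(0)+A$ is row-stochastic.

**Lemma 2 (Bias).** *For every fixed $h\in\mathbb R^n$,*

$$\mathbb E\|Ph-h\|^2\le T\mathcal E(h),\qquad\mathbb E\sum_{i,j}P_{ij}(h_i-h_j)^2\le4T\mathcal E(h).$$

*Proof.* Run the algorithm with $Y=\Theta(0)=h$, and write its state as $P(t)h$, with $P(t)$ row-stochastic. Let

$$e_i=\sum_lP_{il}(t)(h_l-h_i),\qquad u_i=\sum_lP_{il}(t)(h_l-h_i)^2.$$

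The drift moves row $i$ of $P(t)$ toward the $i$-th unit vector. It thus multiplies $e_i$ and $u_i$ by a factor in $[0,1]$.

At an activation of $\{i,j\}$, put $x=e_i-e_j$ and $y=h_i-h_j$. The new values of $e_i$ and $e_j$ are $(e_i+e_j\mp y)/2$, so

$$\|e\|^2\text{ changes by }(y^2-x^2)/2. \tag{7}$$

The new values of $u_i$ and $u_j$ are $(u_i+u_j-2e_jy+y^2)/2$ and $(u_i+u_j+2e_iy+y^2)/2$. Hence $\|e\|^2+\sum_lu_l$ changes by $2y^2-(x-y)^2/2\le2y^2$.

All these quantities vanish at time $0$. Multiplying by the rates $2W_{ij}$, summing over edges and integrating over $[0,T]$ proves both claims. ∎

**Lemma 3 (Variance).** *We have*

$$\Delta\,\mathbb E\|\Phi(0)\|^2\le2\mathcal V(\tau),\qquad\mathbb E\sum_i\sum_{j:m_j>0}\frac{A_{ij}^2}{m_j}\le2\Lambda\mathcal V(\tau).$$

*Proof.* Let $\Sigma(t)=\mathbb E[\Phi(t)^\top\Phi(t)]$ and $z(t)=\operatorname{tr}\Sigma(t)$. Then $0\preceq\Sigma\preceq I$ and $z(T)=n$.

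Write $\Phi(t-s)=\Phi(t)\Xi$, where $\Xi$ describes the interval $(t-s,t]$ and is independent of $\Phi(t)$. Since $Q_{ij}^2=Q_{ij}$,

$$\mathbb E[\Xi\Xi^\top]=I-s\Big(L+\frac{\eta(t)}\tau M\Big)+O(s^2).$$

As $z(t-s)=\operatorname{tr}(\Sigma(t)\,\mathbb E[\Xi\Xi^\top])$, we obtain $\tau z'=\operatorname{tr}(\Sigma H_\eta)$, where $\eta=\eta(t)$.

Let $\Pi$ project on the eigenvectors of $H_\eta$ with eigenvalue below $1$. We have $H_\eta\succeq I-\Pi$, $\operatorname{tr}(\Sigma\Pi)\le\nu(\eta)$ and $H_\eta\succeq\eta M$. Therefore

$$\tau z'\ge z-\nu(\eta),\qquad\tau z'\ge\eta\operatorname{tr}(\Sigma M). \tag{8}$$

Let $J=\int_0^T\eta z'\,dt\ge0$. Integration by parts and the first inequality of (8) give

$$J=\frac nN-\Delta z(0)+\int_0^T\frac{\eta z}{2\tau}\,dt\le\frac nN-\Delta z(0)+\frac J2+\int_{1/N}^{\Delta}\nu(\eta)\,d\eta.$$

By (3), $J/2+\Delta z(0)\le2\mathcal V(\tau)$, which proves the first claim.

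By (6), the Cauchy–Schwarz inequality and the second inequality of (8), the left side of the second claim equals

$$\mathbb E\Big\|\int_0^T\frac\eta{2\tau}\Phi(t)M^{1/2}dt\Big\|^2\le T\int_0^T\frac{\eta^2}{4\tau^2}\operatorname{tr}(\Sigma M)\,dt\le\frac{TJ}{4\tau}\le2\Lambda\mathcal V(\tau).\qquad∎$$

To prove the theorem, write

$$\Theta(T)-\Theta^\star=\Phi(0)\big(\Theta(0)-\Theta^\star\big)+\big[(P-I)\Theta^\star+A\xi\big].$$

By independence, (5) and Lemma 3, the first term has second moment at most $2\sigma^2\mathcal V(\tau)$. The two terms in brackets are orthogonal in expectation. Applying Lemma 2 to each column of $\Theta^\star$, and Lemma 3 together with (1), bounds the second moment of the bracket by $2\Lambda(\tau\mathcal E(\Theta^\star)+\sigma^2\mathcal V(\tau))$. We conclude using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $\Lambda\ge1$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 4 (Spectral averaging).** *If $M\succ0$, then*

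$$\int_0^\infty\eta\,M\,\mathbf 1\{H_\eta\le\tfrac12\}\,M\,d\eta=\int_0^{1/2}M^{1/2}[\mathcal K_x]_+M^{1/2}\,dx\succeq\frac18I-\frac\tau2L.$$

*Proof.* By Rellich's theorem, the symmetric family $(H_\eta)_{\eta\in\mathbb R}$ has real-analytic eigenvalues $\lambda_k(\eta)$ and orthonormal eigenvectors $\phi_k(\eta)$. Differentiating $H_\eta\phi_k=\lambda_k\phi_k$ gives

$$\lambda_k'=\phi_k^\top M\phi_k\ge\min_im_i,\qquad\phi_l^\top M\phi_k=(\lambda_k-\lambda_l)\,\phi_l^\top\phi_k'\quad(l\ne k). \tag{9}$$

For each $x$, there is thus a unique $\eta_k(x)$ with $\lambda_k(\eta_k(x))=x$. Let $\chi_k(x)=M^{1/2}\phi_k/\sqrt{\lambda_k'}$, evaluated at $\eta_k(x)$. This is a unit eigenvector of $\mathcal K_x$ with eigenvalue $\eta_k(x)$.

The vectors $\chi_k(x)$ are orthogonal. This is automatic when $\eta_k(x)\ne\eta_l(x)$, and follows from (9) otherwise. Hence $[\mathcal K_x]_+=\sum_k\eta_k(x)_+\,\chi_k\chi_k^\top$. The substitution $x=\lambda_k(\eta)$ in each term gives

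$$\sum_k\int_0^\infty\eta\,\mathbf 1\{0\le\lambda_k\le\tfrac12\}\,M^{1/2}\phi_k\phi_k^\top M^{1/2}\,d\eta=\int_0^{1/2}[\mathcal K_x]_+\,dx.$$

This proves the identity. The inequality follows from $[\mathcal K_x]_+\succeq\mathcal K_x$. ∎

**Step 1: a smooth filter.** Let $d=\lceil216\log\Gamma\rceil$ and define

$$q(y)=\mathbb P\big(\mathrm{Bin}(d,y)\ge\tfrac{7d}{12}\big),\qquad\rho(x)=\frac{1}{(1+x)^2}\,q\Big(\frac1{1+x}\Big).$$

The polynomial $q$ maps $[0,1]$ into $[0,1]$. By Hoeffding's inequality, $q\le\Gamma^{-3}$ on $[0,\frac12]$ and $q\ge1-\Gamma^{-3}$ on $[\frac23,1]$. Thus, for $x\ge0$,

$$0\le\rho\le1,\qquad\rho\ge\tfrac25\text{ on }[0,\tfrac12],\qquad x\rho(x)\le\tfrac14\big(\mathbf 1\{x<1\}+\Gamma^{-3}\big). \tag{10}$$

We have $H_\Gamma\succeq I$. Otherwise $\nu\ge1$ on an interval extending past $\Gamma$, contradicting $\mathcal V(\tau)\le\Gamma$. Apply Lemma 4 to $M+\epsilon I$, whose integrand vanishes for $\eta\ge\Gamma$. Bounding the indicator by $\frac52\rho$ and letting $\epsilon\to0$ gives

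$$\int_0^\Gamma\eta\,M\rho(H_\eta)M\,d\eta\succeq\frac1{20}I-\frac\tau5L. \tag{11}$$

Since $\|M\|_{\rm op}\le\Gamma$, the range $\eta\le1/(7\Gamma)$ contributes at most $I/80$.

**Step 2: finitely many confidence levels.** Put $u=\log\eta$, and let $b=\log(7\Gamma^2)$ be the length of the remaining range of $u$. Divide this range into $J=\lceil480d^2b^2\rceil$ intervals of length $\delta=b/J$, with endpoints $u_0<\dots<u_J$, and let $\eta_j=e^{u_j}$. Define

$$\mathcal B(u)=\eta^2M\rho(H_\eta)M,\qquad B=\delta\sum_{j=1}^J\mathcal B(u_j).$$

Let $R=R_\eta=(I+H_\eta)^{-1}$ and $Q=(I+\tau L)^{-1/2}$. Then

$$Q\mathcal B(u)Q=Z\,q(R)\,Z^\top,\qquad Z=Q\eta MR=Q-Q^{-1}R.$$

The matrices $Q$, $R$, $Q^{-1}R^{1/2}$ and $R^{1/2}\eta MR^{1/2}$ are contractions. With dots denoting derivatives in $u$, we have $\dot R=-R\eta MR$. Hence $\|Z\|_{\rm op}\le2$ and $\|\dot Z\|_{\rm op}\le1$.

Moreover, $0\preceq R+s\dot R\preceq I$ for $s\in[0,1]$. For a unit vector $w$, the polynomial $s\mapsto w^\top q(R+s\dot R)w$ therefore has degree at most $d$ and is bounded by $1$ on $[0,1]$. By Markov's polynomial inequality, its derivative at $0$ is at most $2d^2$ in absolute value. So $\|\frac d{du}q(R)\|_{\rm op}\le2d^2$.

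It follows that $Q\mathcal B(u)Q$ has operator norm at most $4$ and is $12d^2$-Lipschitz. Its Riemann sum differs from its integral by at most $6d^2b\delta\le1/80$ in operator norm. With (11), this yields

$$\frac1{40}(I+\tau L)\preceq\tau L+B\preceq(1+4b)(I+\tau L). \tag{12}$$

For the cost, we use $\eta M\preceq H_\eta$, then (10), then $\delta\eta_j\le2(\eta_j-\eta_{j-1})$ and (3):

$$\operatorname{cost}(B)=\delta\sum_j\eta_j^2\operatorname{tr}\big(M\rho(H_{\eta_j})\big)\le\frac\delta4\sum_j\eta_j\big(\nu(\eta_j)+n\Gamma^{-3}\big)\le\frac{\mathcal V(\tau)+n\Gamma^{-2}}2\le\mathcal V(\tau).$$

**Step 3: local resolvents.** With the diagonal matrix $D_\eta=I+\tau D+\eta M$, we have

$$I+H_\eta=D_\eta^{1/2}(I-X)D_\eta^{1/2},\qquad X=\tau D_\eta^{-1/2}WD_\eta^{-1/2},\qquad\|X\|_{\rm op}\le\frac\tau{1+\tau}.$$

Multiplication by $X$ takes one round. Chebyshev approximation of $1/(1-x)$ on $|x|\le\tau/(1+\tau)$ gives a symmetric matrix $\widetilde R_\eta$ with $(1-\epsilon)R_\eta\preceq\widetilde R_\eta\preceq R_\eta$. It can be applied in $O(\sqrt{1+\tau}\log(1/\epsilon))$ rounds.

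Define $\widetilde B$ by replacing each $\rho(H_\eta)=R_\eta^2q(R_\eta)$ in $B$ by $\widetilde R_\eta^2q(\widetilde R_\eta)$. It is a confidence matrix. The absolute values of the coefficients of $q$ sum to at most $3^d$, so

$$\|\widetilde B-B\|_{\rm op}\le b\,\Gamma^4(d+2)3^d\epsilon.$$

This is at most $1/(80\Gamma)$ for $\epsilon=\Gamma^{-C}$. Then $\operatorname{cost}(\widetilde B)\le2\mathcal V(\tau)$, and by (12) the matrix $G=\tau L+\widetilde B$ satisfies

$$\frac1{80}(I+\tau L)\preceq G\preceq(2+4b)(I+\tau L).$$

By Lemma 1, $\widehat\Theta=G^{-1}\widetilde BY$ obeys the required risk bound.

**Step 4: the algorithm.** Let $\gamma=1/(2+4b)$. Starting from $\Theta(0)$, the agents iterate

$$\Theta\leftarrow\Theta-\gamma\widetilde R_0\big(\tau L\Theta+\widetilde B(\Theta-Y)\big).$$

We have $\gamma G\preceq\widetilde R_0^{-1}\preceq160G$. Each iteration thus contracts $\Theta-\widehat\Theta$ by a factor $1-\gamma/160$ in the norm defined by $\widetilde R_0^{-1}$, whose eigenvalues lie in $[1,2+4\tau]$. After $O(\log^2\Gamma)$ iterations, $\|\Theta-\widehat\Theta\|\le\|\Theta(0)-\widehat\Theta\|/\Gamma$, and so

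$$\|\Theta-\Theta^\star\|\le2\|\widehat\Theta-\Theta^\star\|+\|\Theta(0)-\Theta^\star\|/\Gamma.$$

The last term has second moment at most $\sigma^2/N\le\sigma^2\mathcal V(\tau)$. Each iteration applies $O(Jd)=O(\log^5\Gamma)$ approximate resolvents, which gives the stated number of rounds. ∎

## Appendix D: Proof of Theorem 3

For a random matrix $X$, let $|X|$ be the vector of its row norms, and set

$$\|X\|_2^2=\mathbb E\|X\|^2,\qquad\|X\|_*^2=\mathbb E\big[\|X\|^2+\bar T\mathcal E(X)\big].$$

Neither taking row norms nor truncating the entries of a nonnegative vector at a constant increases $\|\cdot\|_*$. Write $\epsilon_k=\|\Theta^k-\Theta^\star\|_2$, $S^2=\mathcal E(\Theta^\star)$ and $\mathcal V=\mathcal V(\tau)$. Fix a stage $k$.

**Averaging.** Let $\Psi_t$ be the product of the exchanges during a time $t$ without drift. For fixed $X$, the computation leading to (7) gives

$$\frac d{dt}\mathbb E\|\Psi_tX\|^2=-\mathbb E\,\mathcal E(\Psi_tX),\qquad\frac d{dt}\mathbb E\|\Psi_tX-X\|^2=\mathcal E(X)-\mathbb E\,\mathcal E(\Psi_tX-X).$$

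Since $T_k$ is exponential, $\mathbb Ef(T_k)=f(0)+\bar T\,\mathbb Ef'(T_k)$ for each of these two functions $f$. With $\Psi=\Psi_{T_k}$, this reads

$$\|\Psi X\|_*=\|X\|,\qquad\|\Psi X-X\|_*^2=\bar T\mathcal E(X).$$

Define $h=\Psi|\Theta^{k-1}-\Theta^\star|+|\Psi\Theta^\star-\Theta^\star|$, truncated at $v/\mu$ in case (B). The matrix $\Psi$ is nonnegative and independent of $\Theta^{k-1}$, and projection on $\mathcal C$ does not increase the distance to $\theta_i^\star$. Therefore

$$\|\bar\theta_i-\theta_i^\star\|\le h_i,\qquad\|h\|_*\le\epsilon_{k-1}+\sqrt{\bar T}\,S. \tag{13}$$

**Local step.** We claim that, for agents with data,

$$y_i=\theta_i^\star+\xi_i+r_i,\qquad\|r_i\|\le\Big(1-\frac{1+\zeta_i}{2\kappa}\Big)h_i. \tag{14}$$

Here $\xi$ satisfies (1) with $\sigma_k^2=\sigma^2/(2w_k)$ in place of $\sigma^2$. The $\zeta_i$ are independent and centered, with $|\zeta_i|\le1$ and $\mathbb E\zeta_i^2\le1/m_i$.

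In case (A), let $\xi_i$ be $-1/(2\beta)$ times the average empirical gradient at $\theta_i^\star$, and let $\zeta=0$. Then (14) is the usual contraction of a gradient step.

In case (B), let $s_k=1-\sum_{l<k}w_l\ge\frac12$, and let $m_i'\sim\mathrm{Bin}(m_i,s_k)$ be the number of samples of agent $i$ not used earlier. Then $\zeta_i=m_i'/(s_km_i)-1$ has the stated properties. Given the past, the remaining samples are fresh, and each is independently assigned to stage $k$ with probability $w_k/s_k$. The $g_i$ are thus conditionally independent, with

$$\mathbb E[g_i\mid\text{past}]=(1+\zeta_i)\nabla F_i(\bar\theta_i)$$

and conditional variance at most $2v^2/(w_km_i)$. Take $\xi_i=-(g_i-\mathbb E[g_i\mid\text{past}])/(2\beta)$. The remainder $r_i$ is the error after a gradient step on $F_i$ of size $(1+\zeta_i)/(2\beta)\in[0,1/\beta]$, which proves (14).

For agents without data, set $\xi_i=r_i=0$ and $\zeta_i=0$. The corresponding columns of $A$ vanish.

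**Propagation.** Let $A$ and $P$ be the matrices of Appendix B for this stage. They are independent of $(h,\xi,r,\zeta)$. By (6) and Theorem 1 applied with $\sigma_k\ge\sigma$,

$$\epsilon_k\le\|Ar\|_2+\sqrt{8\Lambda}\,\big(\sqrt\tau S+\sigma_k\sqrt{\mathcal V}\big). \tag{15}$$

Let $a=(T\,\mathbb E\mathcal E(h))^{1/2}$. Since $0\le A\le P$ entrywise, Lemma 2 gives $\|Ah\|_2\le\|Ph\|_2\le\|h\|_2+a$.

The vectors $h$ and $\zeta$ may be dependent. For their entrywise product, we write

$$\big(A(\zeta h)\big)_i=h_i(A\zeta)_i+\sum_jA_{ij}\zeta_j(h_j-h_i).$$

For the first term, we use $h_i\le v/\mu=\kappa\sigma$ and Lemma 3. For the second, we use the Cauchy–Schwarz inequality and the second part of Lemma 2. This gives

$$\|A(\zeta h)\|_2\le\kappa\sigma\sqrt{2\Lambda\mathcal V}+2a,$$

which also holds in case (A), where $\zeta=0$. By (14) and the nonnegativity of $A$,

$$\|Ar\|_2\le\Big(1-\frac1{2\kappa}\Big)\|Ah\|_2+\frac{\|A(\zeta h)\|_2}{2\kappa}\le\Big(1-\frac1{2\kappa}\Big)\|h\|_2+\frac32a+\sigma\sqrt{\Lambda\mathcal V}.$$

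Now $\|h\|_*^2=\|h\|_2^2+9\kappa a^2$ and $(1-\frac1{2\kappa})^2+\frac1{4\kappa}\le\omega^2$. By the Cauchy–Schwarz inequality,

$$\|Ar\|_2\le\omega\|h\|_*+\sigma\sqrt{\Lambda\mathcal V}. \tag{16}$$

**Recursion.** We combine (13), (15) and (16), using $\bar T=18\kappa\tau\Lambda$ and $\sigma_k^2=4\kappa\sigma^2\omega^{-(K-k)}$:

$$\epsilon_k\le\omega\,\epsilon_{k-1}+8\sqrt{\kappa\Lambda}\,\Big(\sqrt\tau S+\omega^{-(K-k)/2}\sigma\sqrt{\mathcal V}\Big).$$

Since $\sum_{j\ge0}\omega^{j/2}\le8\kappa$, we obtain

$$\epsilon_K\le\omega^K\epsilon_0+64\,\kappa^{3/2}\sqrt\Lambda\,\big(\sqrt\tau S+\sigma\sqrt{\mathcal V}\big).$$

Finally, $\omega^{2K}\epsilon_0^2\le e^{-\Lambda}\Delta\sigma^2=\sigma^2/N\le\sigma^2\mathcal V$. This proves the risk bound. The bound on the excess loss follows from smoothness and $\nabla F_i(\theta_i^\star)=0$. The expected duration is $K(T+\bar T)=O(\kappa^2\tau\Lambda^2)$, and each agent exchanges at rate at most $2$. ∎

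## Appendix E: Proofs for Section 5

**Proof of Proposition 2.** Take a cycle with edge weights $\frac12$, made of two arcs. The short arc has $k^4$ agents with one sample each. The long arc has $k^{10}$ agents with $k^6$ samples each. Let $S^2=k^{-5}$ and $\tau=k^6$.

Deleting the two edges between the arcs can only increase $\mathcal V$. A path on $l$ vertices has eigenvalues $1-\cos(\pi j/l)\ge2j^2/l^2$, for $0\le j<l$. So (4) gives $\mathcal V(\tau)=O(k)$, and $\mathcal R_{\rm mm}=O(k)$. Let $A=(L+cM)^{-1}cM$.

*Case $c\le k^{-8}$.* Let $f_j\propto\sin(2\pi j/k^4)$ on the short arc and $f=0$ elsewhere, scaled so that $\mathcal E(f)=S^2$. Then $\|f\|^2\ge k^3/20$. The vector $f$ has mean zero on the short arc, whose spectral gap is at least $2k^{-8}$. Since $Mf=f$ and $L+cM$ dominates the Laplacian of that arc,

$$f^\top Af=c\,f^\top(L+cM)^{-1}f\le\tfrac12\|f\|^2.$$

The squared bias at $f$ is thus at least $\|f\|^2/4\ge k^3/80$.

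*Case $c>k^{-8}$.* Consider the span of the first $\lfloor k^9/3\rfloor$ Dirichlet sine functions of the long arc. On this span, $f^\top Lf\le k^{-2}\|f\|^2\le c\,f^\top Mf$. The symmetric matrix $A'=M^{1/2}AM^{-1/2}$ therefore has at least $\lfloor k^9/3\rfloor$ eigenvalues that are at least $\frac12$. The variance is

$$\|M^{-1/2}A'\|^2\ge k^{-6}\|A'\|^2=\Omega(k^3).$$

In both cases, the ratio to $\mathcal R_{\rm mm}$ is $\Omega(k^2)=\Omega(n^{1/5})$. ∎

**Proof of Proposition 3.** Give weight $1/d$ to each edge of $\{-1,1\}^d$, and let $S^2=2e^{d/8}/d$. The eigenvalues of $L$ are $2j/d$, with multiplicity $\binom dj$. Hence

$$\mathcal V(25)\le\sum_{j\le d/50}\binom dj\le e^{d/10},$$

and $\mathcal R_{\rm mm}=O(e^{d/8}/d)$.

The variance of an averaging estimator is $\mathbb E\|A\|^2$. If it exceeds $e^{d/8}$, we are done. Otherwise we use an entropy argument, as in Impagliazzo et al. (2014).

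View row $A_x$ as a distribution on the cube, with mean $a_x\in\mathbb R^d$. Under the uniform distribution, $\mathbb Ee^{\langle a,y\rangle}\le e^{\|a\|^2/2}$. The variational formula for relative entropy and Jensen's inequality give

$$\tfrac12\|a_x\|^2\le\sum_yA_{xy}\log(nA_{xy})\le\log(n\|A_x\|^2).$$

Averaging over $x$ and $A$, we get $\frac1n\sum_x\mathbb E\|a_x\|^2\le2\log\mathbb E\|A\|^2\le d/4$. Some coordinate function $f(x)=x_j$ thus satisfies $\mathbb E\|Af\|^2\le n/4$. As $\|f\|^2=n$, this implies $\mathbb E\|f-Af\|^2\ge n/4$. The target $\sqrt{e^{d/8}/n}\,f$ has $\mathcal E=S^2$ and squared bias at least $e^{d/8}/4$. ∎

**Proof of Proposition 4.** The eigenvalues are $1-\cos(2\pi j/n)\ge8j^2/n^2$, for $-n/2<j\le n/2$. At most $2n/\sqrt\tau$ of them lie below $1/\tau$, which gives the first claim.

After $r$ rounds, the output of an agent depends on at most $2r+1$ samples. Let all targets equal one value drawn from $\mathcal N(0,s^2)$, so that $\mathcal E(\Theta^\star)=0$. Each agent then has Bayes risk at least $1/(2r+1+s^{-2})$. Sum over the agents and let $s\to\infty$. ∎
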